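# Fast Stochastic Primal-Dual Rates without Strong Concavity: The Optimal Number of Exact Dual Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yan et al. (2019) obtained rates faster than $O(1/\sqrt T)$ for convex-concave problems by mixing $T$ stochastic updates with a few exact maximizations over the dual variable. Their result, like later ones, needs curvature in the dual variable. We show that curvature is unnecessary, and we determine how many exact updates replace it. If the primal objective is strongly convex and the dual variable has dimension $n$ and enters the coupling linearly, then $O(n\log T)$ exact updates give the rate $\widetilde O(n^3/T)$. Conversely, $\Omega(n\log T)$ are necessary for any exponent better than $1/2$. Under a local error bound, we attain the exponent of ordinary stochastic convex minimization. Up to $o(1)$, polylogarithmically many exact updates attain this exponent for *every* convex-concave function of fixed dual dimension. Finally, when the dimension is unrestricted and the noise has bounded variance, the minimax error for strongly convex problems with $K$ exact updates is $\Theta(1/T+\min\{1/\sqrt T,1/(K+1)\})$.

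## 1. Introduction

We study the convex-concave problem

$$\min_{x\in X}\max_{y\in Y}\ f(x,y):=y^\top\ell(x)-\phi^*(y)+g(x),\tag{1}$$

where $X\subseteq\mathbb R^d$ is closed and convex, $Y=\mathrm{dom}(\phi^*)\subseteq\mathbb R^n$ is compact and convex, $\phi^*$ is convex, and $f(\cdot,y)$ is convex for each $y\in Y$. None of the functions need be smooth. The goal is to minimize the primal objective

$$P(x):=\max_{y\in Y}f(x,y)=\phi(\ell(x))+g(x).\tag{2}$$

A basic example is robust learning from $n$ distributions,

$$\min_{x\in X}\ \max_{i\le n}\ \mathrm E_{\xi\sim\mathcal D_i}[\ell_i(x;\xi)]+\frac\mu2\|x\|^2,\tag{3}$$

for which $Y$ is a simplex and $\phi^*=0$. The Lagrangian of a problem with $n$ expectation constraints is another. In both, $f$ has no curvature in $y$.

Stochastic gradient descent ascent solves (1) at the rate $O(1/\sqrt T)$ (Nemirovski et al., 2009). To do better, Yan et al. (2019) added logarithmically many *exact dual updates*

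$$\mathcal A(x)\in\arg\max_{y\in Y}f(x,y).\tag{4}$$

Suppose $P$ satisfies a local error bound with exponent $\theta$ and $\nabla\phi$ is Hölder continuous with exponent $v$. Their method then reaches accuracy $\epsilon$ in $\widetilde O(\epsilon^{-2(1-v\theta)})$ stochastic steps. In the examples above $v=0$, and this bound gives no improvement.

Without dual curvature, two extremes are understood for strongly convex $P$. With no exact updates, $1/\sqrt T$ cannot be improved (Zhang and Lan, 2020). With an exact update before every step, one can run stochastic subgradient descent on $P$ and obtain $1/T$. This leaves **an open question**: how many exact dual updates does a fast rate require?

**Our main contribution** is an answer in terms of the dual dimension. Write $K$ for the number of exact updates.

- **$O(n\log(1/\epsilon))$ updates suffice.** For strongly convex $P$ and arbitrary $\phi^*$, we need $T=\widetilde O(n^3/\epsilon)$ stochastic steps (Theorem 1). Under a local error bound we need $T=\widetilde O(n^3\epsilon^{-2(1-\theta)})$, so $v$ disappears from the exponent. Unknown error-bound parameters or multiple minimizers cost one more logarithm (Theorem 2).
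- **The structure (1) can be dropped.** For any convex-concave $f$ and fixed $n$, polylogarithmically many updates give $T=\epsilon^{-2(1-\theta)-o(1)}$ (Theorem 3).
- **$\Omega(n\log T)$ updates are necessary** for any rate $T^{-1/2-\gamma}$ with fixed $\gamma>0$ (Theorem 4).
- **In unrestricted dimension, mixing gains nothing.** Under bounded variance, the better of the two extremes is optimal for every $(T,K)$. Even $\sqrt T$ exact updates leave the rate at $1/\sqrt T$ (Theorem 5).

The upper bounds use (4) in a new way. Without curvature, $\mathcal A(x)$ may be far from every dual solution, so it is a poor restart point. Instead, we solve an auxiliary game built only from the differences $f(x,y)-f(\tilde x,y)$, whose noise shrinks with $\|x-\tilde x\|$. This game is missing one unknown vector in $\mathbb R^{n+1}$, and each exact update supplies a cutting plane for that vector.

## 2. Related Work

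Yan et al. (2020) removed the exact updates from the $O(1/T)$ result of Yan et al. (2019) when $f$ is strongly convex and strongly concave. Zhao (2019) and Nguyen and Gasnikov (2026) exploit smoothness in stochastic saddle-point problems. The fast stochastic rates of the latter also assume curvature on both sides. For nested stochastic objectives, Zhang and Lan (2020) showed that a non-smooth outer function forces stochastic first-order schemes to use $\Omega(\epsilon^{-2})$ samples even under strong convexity. Theorem 1 shows that logarithmically many maximizers remove this obstruction in fixed dual dimension. The exponents we reach are those known for plain minimization (Hazan and Kale, 2014; Xu et al., 2017).

Cutting planes have been applied to the low-dimensional block of a saddle-point problem using accurate gradients in that block (Gladin et al., 2021). Here, one such gradient would cost $\epsilon^{-2}$ samples. A maximizer alone gives an ascent direction in $y$ but does not give a separating hyperplane. Closer to our method are cutting-plane schemes driven by optimization oracles (Lee et al., 2015) and by observed optimal actions (Gollapudi et al., 2021). Levy et al. (2020) and Carmon and Hausler (2022) study robust optimization in a different model, which counts exact evaluations of individual losses.

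We borrow several tools. Accuracy certificates are due to Nemirovski et al. (2010). Our estimator combines the exploration design of linear bandits (Bubeck et al., 2012) with a gradient sampled at a random point of a segment (see, e.g., Cutkosky et al., 2023). The adaptive restart schedule is from Juditsky and Nesterov (2014), and Section 4.3 uses the reweighting method of Clarkson (1995).

The nested function in Theorem 4 follows Nemirovski and Yudin (1983) and Braun et al. (2017). Theorem 5 hides gradients behind rare events, as in Arjevani et al. (2023). Its new ingredient is a convex function that stays hard when both its subgradients and exact best responses are available.

## 3. Preliminaries

Let $P^*$ be the optimal value and $X^*\neq\emptyset$ the optimal set. Write $\mathcal B(\tilde x,R)=\{x\in X:\|x-\tilde x\|\le R\}$, let $\Delta_k$ be the probability simplex in $\mathbb R^k$, and put $m=n+1$. Passing to its affine hull, we assume that $Y$ has nonempty interior. Its diameter is $D$.

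**Assumption 1.** The function $f$ is continuous and convex-concave, and the following hold for the target accuracy $\epsilon>0$.

1. We are given $x_0\in X$ and $\epsilon_0>\epsilon$ with $P(x_0)-P^*\le\epsilon_0$.
2. A stochastic call at $(x,y)$ draws a fresh $\xi$. It returns unbiased estimates $\nabla_xf(x,y;\xi)$ and $\nabla_yf(x,y;\xi)$ of a subgradient and a supergradient, with norms at most $M$ and $B$.
3. $P$ satisfies the local error bound (LEB) with $c>0$ and $\theta\in[0,1]$: $\mathrm{dist}(x,X^*)\le c(P(x)-P^*)^\theta$ whenever $P(x)-P^*\le\epsilon$.

**Remark.** This is the assumption of Yan et al. (2019) for compact $Y$, without their conditions on $\phi^*$ and $\ell$. A $\mu$-strongly convex $P$ has $\theta=1/2$ and $c=\sqrt{2/\mu}$. An exact update returns an arbitrary maximizer and no function value. Algorithms know $X$ and $Y$. We count oracle calls only, and do not charge for computations on known sets, such as projections and centroids.

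Set $\kappa_\epsilon=\max\{1,Mc\,\epsilon^{\theta-1}\}$. Then for all $x\in X$,

$$\mathrm{dist}(x,X^*)\le\frac{\kappa_\epsilon}{M}\max\{\epsilon,\ P(x)-P^*\}.\tag{5}$$

When $P(x)-P^*>\epsilon$, this follows by applying the LEB at $x^*+\frac{\epsilon}{P(x)-P^*}(x-x^*)$, where $x^*$ is the minimizer nearest to $x$.

A Lipschitz convex function on a segment is the integral of its subgradient. Hence, for $u$ uniform on $[0,1]$,

$$\mathrm E\,\big\langle\nabla_xf(\tilde x+u(x-\tilde x),y;\xi),\ x-\tilde x\big\rangle=f(x,y)-f(\tilde x,y).\tag{6}$$

The random variable in (6) is bounded by $M\|x-\tilde x\|$.

By McDiarmid's inequality, the average of $N$ i.i.d. vectors of norm at most $V$ is within $3V\sqrt{\ln(3/\delta)/N}$ of its mean with probability at least $1-\delta$. We call this the *mean bound*. We need two more standard facts.

**Lemma 1** (Nemirovski et al., 2009; Yan et al., 2019, Lemma 4). Let $F$ be convex-concave on $X'\times Z$, a product of compact convex sets with diameters at most $D_x,D_z$. Let its stochastic gradients be unbiased and bounded by $M_x,M_z$. Run $N$ steps of projected descent ascent with step sizes $D_x/(M_x\sqrt N)$ and $D_z/(M_z\sqrt N)$, and let $(\bar x,\bar z)$ be the average iterate. For each fixed $x\in X'$, with probability at least $1-\delta$,

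$$\max_{z\in Z}F(\bar x,z)-F(x,\bar z)\le10(M_xD_x+M_zD_z)\sqrt{\ln(3/\delta)/N}.$$

The *centroid method* on a nonempty compact convex set $S$ starts from $W_1=S$. At step $k$ it proposes the centroid $a_k$ of $W_k$, receives a vector $u_k$, and sets $W_{k+1}=\{a\in W_k:\langle u_k,a-a_k\rangle\le0\}$. A nontrivial cut keeps at most $2/3$ of the volume (Grünbaum, 1960). By the minimax theorem, the *residual* can be written in two ways:

$$\mathrm{res}_k:=\max_{a\in S}\min_{i\le k}\langle u_i,a_i-a\rangle=\min_{\alpha\in\Delta_k}\max_{a\in S}\sum_{i\le k}\alpha_i\langle u_i,a_i-a\rangle.\tag{7}$$

**Lemma 2.** Suppose $\dim S\le s$ with $s\ge1$, and $\langle u_i,a-a'\rangle\le V$ for all $i$ and all $a,a'\in S$. If $0<\tau<V$ and $k\ge3s\ln(V/\tau)$, then $\mathrm{res}_k\le\tau$.

A proof is in Appendix A.

## 4. Main Results

We first treat problem (1) with a unique minimizer, then give an adaptive variant for the general LEB condition. After that we remove the structure of (1) and prove the lower bounds.

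### 4.1 A Restarted Algorithm for Strongly Convex $P$

We begin with a change of coordinates that depends only on $Y$. By the theorem of Kiefer and Wolfowitz (1960), there is a distribution $\pi$ on $Y$ such that $\Sigma=\mathrm E_\pi[(y,1)(y,1)^\top]$ is invertible and $(y,1)^\top\Sigma^{-1}(y,1)\le m$ on $Y$. Define

$$z(y)=\Sigma^{-1/2}(y,1),\qquad Z=z(Y),\qquad L(x)=\Sigma^{1/2}(\ell(x),g(x)).$$

Then $f(x,y)=\langle z(y),L(x)\rangle-\phi^*(y)$, $\|z\|\le\sqrt m$ on $Z$, and $\mathrm E_\pi[zz^\top]=I$. Let

$$\mathcal Q=\{a\in\mathbb R^m:|\langle z,a\rangle|\le1\text{ for all }z\in Z\}.$$

This set contains the Euclidean ball of radius $1/\sqrt m$. It lies in the unit ball because $\|a\|^2=\mathrm E_\pi\langle z,a\rangle^2$. By (6), $L(x)-L(\tilde x)\in M\|x-\tilde x\|\mathcal Q$.

Draw $y\sim\pi$ and multiply the random variable in (6) by $z(y)$. With one stochastic call, this gives an estimator $\widehat L(x,\tilde x)$ satisfying

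$$\mathrm E\,\widehat L(x,\tilde x)=L(x)-L(\tilde x),\qquad\|\widehat L(x,\tilde x)\|\le\sqrt m\,M\|x-\tilde x\|.\tag{8}$$

Fix a center $\tilde x$ and a radius $R$. For $a\in\mathbb R^m$, consider the auxiliary game

$$F_a(x,z)=\langle z,L(x)-L(\tilde x)-a\rangle\quad\text{on }\mathcal B(\tilde x,R)\times Z.$$

It is convex in $x$ and linear in $z$. Its stochastic gradients at $(x,z(y))$ are $\nabla_xf(x,y;\xi)$ and $\widehat L(x,\tilde x)-a$.

Let $x^\circ$ minimize $P$ on $\mathcal B(\tilde x,R)$, and put $a^\circ=L(x^\circ)-L(\tilde x)$. The next lemma turns an exact update into a cut for the unknown vector $a^\circ$.

**Lemma 3.** Suppose $\max_{z\in Z}F_a(\bar x,z)-F_a(x^\circ,\bar z)\le\tau$. Then

$$P(\bar x)-P(x^\circ)\le\tau+\langle z(\mathcal A(\bar x))-\bar z,\ a-a^\circ\rangle.\tag{9}$$

*Proof.* Let $y^+=\mathcal A(\bar x)$ and $z^+=z(y^+)$. Since $P(\bar x)=f(\bar x,y^+)$ and $P(x^\circ)\ge f(x^\circ,y^+)$,

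$$P(\bar x)-P(x^\circ)\le\langle z^+,L(\bar x)-L(x^\circ)\rangle=F_a(\bar x,z^+)-F_a(x^\circ,\bar z)+\langle z^+-\bar z,a-a^\circ\rangle.\qquad\blacksquare$$

> **Algorithm 1:** $\mathrm{Stage}(\tilde x,R,\tau,S)$, with confidence parameter $\delta'$
>
> 1. Set $N=\lceil(80mMR/\tau)^2\ln(3/\delta')\rceil$ and start the centroid method on $S$.
> 2. For $k=1,2,\dots$, until $\mathrm{res}_k\le\tau$:
>    - run $N$ steps of descent ascent on $F_{a_k}$ to obtain $(\bar x_k,\bar z_k)$;
>    - make one exact update and cut with $u_k=z(\mathcal A(\bar x_k))-\bar z_k$.
> 3. Let $\alpha$ attain the minimum in (7). Return $\hat x=\sum_{i\le k}\alpha_i\bar x_i$ and $S'=\{a\in S:\langle u_i,a-a_i\rangle\le3\tau\text{ for all }i<k\}$.

For $a\in2MR\mathcal Q$, Lemma 1 applies with $M_x=M$, $D_x=2R$, $M_z=3\sqrt mMR$ and $D_z=2\sqrt m$. So each run in Step 2 satisfies the hypothesis of Lemma 3 with conditional probability at least $1-\delta'$. We then say that the run *succeeds*.

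**Lemma 4.** Let $0<\tau\le MR$, and let $S\subseteq2MR\mathcal Q$ be nonempty, compact and convex. Algorithm 1 stops after $k\le\lceil3m\ln(8MR/\tau)\rceil$ updates. If $a^\circ+\tau\mathcal Q\subseteq S$ and all runs succeed, then

$$P(\hat x)\le P(x^\circ)+2\tau,\qquad a^\circ+\tau\mathcal Q\subseteq S',\qquad\mathrm{vol}(S')\le4^m(2/3)^{k-1}\mathrm{vol}(S).$$

*Proof.* We have $|\langle u_i,b\rangle|\le2$ for $b\in\mathcal Q$, so Lemma 2 with $V=8MR$ bounds $k$. Averaging (9) with the weights $\alpha$ and using convexity of $P$ gives the first claim.

The left side of (9) is nonnegative, so $\langle u_i,a^\circ-a_i\rangle\le\tau$. This gives the second claim.

The third claim is trivial if $k=1$. Otherwise $\mathrm{res}_{k-1}>\tau$, so some $a'\in S$ has $\langle u_i,a'-a_i\rangle<-\tau$ for all $i<k$. These cuts are therefore nontrivial, and $\frac34a'+\frac14S'\subseteq W_k$. Comparing volumes finishes the proof. $\blacksquare$

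The set $S'$ lets us carry the cuts from one stage to the next, which saves a logarithmic factor.

> **Algorithm 2:** Restarts with inherited cuts
>
> 1. Set $J=\lceil\log_2(\epsilon_0/\epsilon)\rceil$, $\epsilon_j=2^{-j}\epsilon_0$, $R_j=\kappa_\epsilon\epsilon_j/M$, $\tau_j=\epsilon_j/4$ and $S_0=2MR_0\mathcal Q$.
> 2. For $j=0,\dots,J-1$:
>    - $(x_{j+1},S_j')=\mathrm{Stage}(x_j,R_j,\tau_j,S_j)$, halting if $S_j$ is empty;
>    - let $\hat d_j$ be the average of $N$ copies of $\widehat L(x_{j+1},x_j)$;
>    - set $S_{j+1}=(S_j'-\hat d_j)\cap2MR_{j+1}\mathcal Q$.
> 3. Return $x_J$.

**Theorem 1.** Let Assumption 1 hold for problem (1), and let $P$ have a unique minimizer. Set $\delta'=\delta/\big(J(1+\lceil3m\ln(32\kappa_\epsilon)\rceil)\big)$. With probability at least $1-\delta$, Algorithm 2 returns a point with $P(x_J)-P^*\le\epsilon$ after at most

$$K=O\Big(n\log\frac{2\kappa_\epsilon\,\epsilon_0}{\epsilon}\Big)\ \text{exact updates and}\ \ T=O\Big(n^2\kappa_\epsilon^2\,K\log\frac K\delta\Big)\ \text{stochastic calls}.$$

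**Remark.** For $\mu$-strongly convex $P$ this is $K=O(n\log(1/\epsilon))$ and $T=\widetilde O(n^3M^2/(\mu\epsilon))$. The algorithm never uses $\nabla_yf$, and the bounds involve neither $B$, $D$, nor any property of $\phi^*$ beyond convexity. The price, compared with Yan et al. (2019), is the dependence on $n$. Section 4.4 shows that some such dependence is unavoidable.

*Proof.* Every stage has $MR_j/\tau_j=4\kappa_\epsilon$, so $N=O(n^2\kappa_\epsilon^2\log(3/\delta'))$. By (8) and the mean bound, $\hat d_j$ is within $\tau_j/(2\sqrt m)$ of $d_j=L(x_{j+1})-L(x_j)$ with probability at least $1-\delta'$. In that case $\hat d_j-d_j\in\tau_{j+1}\mathcal Q$. By a union bound, with probability at least $1-\delta$ all these estimates are accurate and all runs succeed. We work on this event.

Let $x^*$ be the minimizer and put $a_j^*=L(x^*)-L(x_j)$. We prove by induction that, for $j<J$,

$$P(x_j)-P^*\le\epsilon_j\qquad\text{and}\qquad a_j^*+\tau_j\mathcal Q\subseteq S_j.$$

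By (5), the first statement implies $\|x^*-x_j\|\le R_j$, and hence $a_j^*+\tau_j\mathcal Q\subseteq2MR_j\mathcal Q$. This settles the case $j=0$.

Suppose both statements hold at $j$. Lemma 4 gives $P(x_{j+1})-P^*\le2\tau_j=\epsilon_{j+1}$. Since $a_{j+1}^*=a_j^*-d_j$, it also gives

$$a_{j+1}^*+\tau_{j+1}\mathcal Q+\hat d_j\subseteq a_j^*+\tau_j\mathcal Q\subseteq S_j'.$$

This completes the induction. The last stage yields $P(x_J)-P^*\le\epsilon$.

To count the updates, multiply the volume bounds of Lemma 4 over all stages. As $\tau_{J-1}\ge\epsilon/4$,

$$\mathrm{vol}(\tfrac\epsilon4\mathcal Q)\le\mathrm{vol}(S'_{J-1})\le4^{mJ}(2/3)^{K-J}\,\mathrm{vol}(2\kappa_\epsilon\epsilon_0\mathcal Q).$$

Hence $K\le J+3m\big(J\ln4+\ln(8\kappa_\epsilon\epsilon_0/\epsilon)\big)$. Finally, $T\le(K+J)N$. $\blacksquare$

### 4.2 An Adaptive Variant under the LEB Condition

A *ball solver of quality $\kappa\ge1$* takes $(\tilde x,R)$ and returns $\hat x\in X$ with

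$$P(\hat x)\le\min_{\mathcal B(\tilde x,R)}P+MR/\kappa.$$

By Lemma 4, $\mathrm{Stage}(\tilde x,R,MR/(2\kappa),2MR\mathcal Q)$ is such a solver whenever its runs succeed.

> **Algorithm 3:** Shrinking balls, with inputs $\kappa$, $J$ and $R_1\ge\mathrm{dist}(x_0,X^*)$
>
> For $j=1,\dots,J$, let $x_j$ be the output of a ball solver of quality $\kappa$ on $(x_{j-1},R_j)$, where $R_j=2^{1-j}R_1$. Return $x_J$.

**Theorem 2.** Under Assumption 1, if $\kappa\ge4\kappa_\epsilon$ and $2^J\ge4MR_1/(\kappa\epsilon)$, then Algorithm 3 returns a point with $P(x_J)-P^*\le\epsilon$. For problem (1), it can be implemented with failure probability at most $\delta$ using $K=O(nJ\log\kappa)$ exact updates and $T=O(n^2\kappa^2K\log(K/\delta))$ stochastic calls.

**Remark.** The algorithm uses neither $c$ nor $\theta$, and the minimizer need not be unique. If the LEB holds on the initial sublevel set and $\theta<1$, then choosing $\kappa$ from the budget and $J=O(\log T)$ gives the rate $\widetilde O((n^3/T)^{1/(2(1-\theta))})$ with $O(n\log^2T)$ updates. For $\theta=1$, a constant $\kappa\ge4\max\{1,Mc\}$ gives linear convergence.

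*Proof.* Let $j$ be the largest index in $\{1,\dots,J\}$ with $\mathrm{dist}(x_{j-1},X^*)\le R_j$, and put $\Delta=MR_j/\kappa$. Then $P(x_j)-P^*\le\Delta$. A later stage $i$ increases $P$ by at most $MR_i/\kappa$, so $P(x_J)-P^*\le2\Delta$.

If $j=J$, then $2\Delta\le\epsilon$ by the choice of $J$. Otherwise, by (5),

$$\frac{\kappa\Delta}{2M}=R_{j+1}<\mathrm{dist}(x_j,X^*)\le\frac{\kappa_\epsilon}M\max\{\epsilon,\Delta\}.$$

So $2\Delta<\max\{\epsilon,\Delta\}$, which forces $2\Delta<\epsilon$. The costs follow from Lemma 4 and a union bound. $\blacksquare$

### 4.3 Problems without Any Structure

For a general convex-concave $f$, the difference $f(x,\cdot)-f(\tilde x,\cdot)$ is no longer described by $m$ numbers, so the cuts of Lemma 3 are unavailable. The exponent can nevertheless be kept.

**Theorem 3.** Let $f$ be any function satisfying Assumption 1. Put $\Gamma=40\max\{\kappa_\epsilon,\epsilon_0/\epsilon,BD/\epsilon,1/\delta\}$ and $h=\lceil\log_2\ln\Gamma\rceil$. There is an algorithm that finds a point with $P(x)-P^*\le\epsilon$ with probability at least $1-\delta$, using

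$$K\le\mathrm{poly}(n)\log^5\Gamma\qquad\text{and}\qquad T\le C_n\,\kappa_\epsilon^2\,\Gamma^{n^3/h}\log^{O(1)}\Gamma,$$

where $C_n$ depends only on $n$.

**Remark.** For fixed $n$ and $\delta$ this is $T=\epsilon^{-2(1-\theta)-o(1)}$. In particular, strong convexity of $P$ alone gives the rate $T^{-1+o(1)}$ with polylogarithmically many exact updates. The $o(1)$ term is $O(n^3/\log\log(1/\epsilon))$, so this theorem is of qualitative interest.

Fix a ball $\mathcal B=\mathcal B(\tilde x,R)$ and put $P^\circ=\min_{\mathcal B}P$. Fix a tolerance $\tau\le MR$ with $\max\{MR,BD\}\le\Gamma\tau$. We use three operations. Each fails with probability at most $\delta'$ and costs $\widetilde O((MR/\tau)^2)$ stochastic calls, multiplied by $|U|$ in the third.

- **Response.** Given $y\in Y$, find $x(y)\in\mathcal B$ with $f(x(y),y)\le P^\circ+\tau$. This is Lemma 1 with $Z=\{y\}$.
- **Evaluation.** Given $x\in\mathcal B$ and $y\in Y$, estimate $f(x,y)-f(\tilde x,y)$ within $\tau$. This follows from (6) and the mean bound.
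- **Hull solve.** Given a finite set $U\subseteq\mathcal B$, use $O(|U|\log\Gamma)$ exact updates to find $\hat x\in\mathcal B$ and $\hat y\in Y$ with
$$P(\hat x)\le\min_{x\in U}f(x,\hat y)+\tau.\tag{10}$$

For the hull solve, run the centroid method on $\mathrm{conv}\,U$. At the centroid $x_k$, put $y_k=\mathcal A(x_k)$. Let $u_k$ be an average of stochastic gradients that is within $\tau/(4R)$ of a subgradient $v_k$ of $f(\cdot,y_k)$ at $x_k$. By Lemma 2 with $V=2MR$, the residual is at most $\tau/2$ after $O(|U|\log\Gamma)$ steps. With the weights from (7), set $\hat x=\sum_k\alpha_kx_k$ and $\hat y=\sum_k\alpha_ky_k$. Then for each $x\in U$,

$$P(\hat x)-f(x,\hat y)\le\sum_k\alpha_k\big(f(x_k,y_k)-f(x,y_k)\big)\le\sum_k\alpha_k\langle v_k,x_k-x\rangle\le\tau.$$

The next lemma reduces the number of exact updates from linear in $|U|$ to logarithmic. The one after it is geometric. They are proved in Appendices B and C.

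**Lemma 5.** Given a finite nonempty set $U\subseteq\mathcal B$, put $r=\lfloor2m\log_2|U|\rfloor+1$. One can find $\hat y\in Y$ and *candidates* $\hat x_1,\dots,\hat x_r\in\mathcal B$ such that

$$f(x,\hat y)\ge\min_{t\le r}P(\hat x_t)-7\tau\qquad\text{for all }x\in U.$$

This takes $r|U|$ evaluations and $r$ hull solves on sets of size $O(n^2\log\Gamma+n\log(1/\delta'))$. It fails with probability at most $r(|U|+2)\delta'$.

**Lemma 6.** For every convex body $H\subset\mathbb R^n$ and $\lambda\ge1$, there is a set $\mathcal N(H)$ of at most $(2n)^{O(n^3)}\lambda^{n^2}$ points with the following property. If a convex body $H'$ avoids $\mathcal N(H)$ and $\mathrm{vol}(H')\ge\mathrm{vol}(H)$, then $\mathrm{vol}(\mathrm{conv}(H\cup H'))\ge\lambda\,\mathrm{vol}(H)$.

*Proof of Theorem 3.* We build a ball solver. It maintains a growing set $U$, initially $\{\tilde x\}$. Put $\lambda=2\Gamma^{n/h}$ and $V_j=\lambda^j\Gamma^{-n}\mathrm{vol}(Y)$, and define the following recursive procedure.

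> $\mathrm{Grow}(0)$: Apply Lemma 5 to $U$ and record its candidates. Return $(1-1/\Gamma)\hat y+Y/\Gamma$.
>
> $\mathrm{Grow}(j+1)$:
> 1. Let $H=\mathrm{Grow}(j)$. If $\mathrm{vol}(H)<V_j$, abort the whole recursion. Otherwise shrink $H$ about one of its points to volume $V_j$.
> 2. Add the response $x(y)$ to $U$ for every $y\in\mathcal N(H)\cap Y$.
> 3. Let $H'=\mathrm{Grow}(j)$ and return $\mathrm{conv}(H\cup H')$.

The solver runs $\mathrm{Grow}(h)$. It then performs a hull solve on the set of all recorded candidates and outputs the resulting $\hat x$. By (10), this point is within $\tau$ of the best candidate.

Assume that no operation fails. We claim that some candidate has $P\le P^\circ+9\tau$. Suppose not, and consider the convex set

$$Y_U=\{y\in Y:f(x,y)>P^\circ+\tau\text{ for all }x\in U\}.$$

The algorithm does not know this set. It shrinks as $U$ grows, and it excludes $y$ once $x(y)\in U$.

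We show by induction that $\mathrm{Grow}(j)$ does not abort and returns a body of volume at least $V_j$ inside $Y_U$, where $U$ is the set at the start of the call.

For $j=0$, Lemma 5 gives $f(x,\hat y)>P^\circ+2\tau$ for all $x\in U$. The returned body has volume $V_0$, and its points are within $D/\Gamma$ of $\hat y$. Since $f$ is $B$-Lipschitz in $y$ and $BD/\Gamma\le\tau$, the body lies in $Y_U$.

For the inductive step, both $H$ and $H'$ lie in $Y_U$, and so does their convex hull. Step 2 ensures that $H'$ avoids $\mathcal N(H)$. By Lemma 6, the hull has volume at least $\lambda V_j=V_{j+1}$.

This is a contradiction, since $V_h=2^h\mathrm{vol}(Y)>\mathrm{vol}(Y)$. The output therefore satisfies $P(\hat x)\le P^\circ+10\tau$.

We now count calls. Lemma 5 is applied at most $2^h\le2\ln\Gamma$ times, and $|U|\le2^h(2n)^{O(n^3)}\Gamma^{n^3/h}$ throughout. So $\log|U|\le\mathrm{poly}(n)\log\Gamma$. A choice of $\delta'$ with $\log(1/\delta')=\mathrm{poly}(n)\log\Gamma$ makes the failure probability at most $\Gamma^{-2}$. One solve thus uses $\mathrm{poly}(n)\log^4\Gamma$ exact updates and $C_n(MR/\tau)^2\Gamma^{n^3/h}\log^{O(1)}\Gamma$ stochastic calls.

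Finally, run Algorithm 3 with $\kappa=4\kappa_\epsilon$, $R_1=\kappa_\epsilon\epsilon_0/M$ and $J=\lceil\log_2(\epsilon_0/\epsilon)\rceil$, using $\tau=MR_j/(10\kappa)$ in stage $j$. Then $\tau\ge\epsilon/40$ and $MR_j/\tau=40\kappa_\epsilon$, so the conditions on $\Gamma$ hold. The total failure probability is at most $J\Gamma^{-2}\le\delta$, and Theorem 2 completes the proof. $\blacksquare$

### 4.4 Lower Bounds

Call an instance of (1) *normalized* if $g$ is $1$-strongly convex, $\ell$ is $1$-Lipschitz, $X$ and $Y$ lie in balls of radius $2$, and $M=B=2$. The bounds below hold for arbitrary randomized algorithms that make at most $T\ge1$ stochastic calls and $K\ge0$ exact updates, in any order.

**Theorem 4.** For all $n,T,K$ and every algorithm, there is a normalized instance with dual dimension $n$ on which, with probability more than $1/2$,

$$P(\hat x)-P^*\ge\frac{2^{-40-32K/n}}{n\sqrt T}-\frac1T.$$

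**Remark.** To guarantee error $T^{-1/2-\gamma}$, for $0<\gamma\le1/2$, one therefore needs

$$K\ge\frac n{32}\big(\gamma\log_2T-\log_2n-41\big).$$

With Theorem 1, the number of updates needed for any exponent in $(1/2,1)$, or for the rate $\widetilde O(1/T)$, is $\Theta(n\log T)$ once $T$ exceeds a suitable polynomial in $n$.

*Proof.* Let $s=\lceil8(K+1)/n\rceil$. Draw independent uniform sign vectors $\sigma^1,\dots,\sigma^s\in\{\pm1\}^n$. Put $b^0=0$ and $b^l=b^{l-1}+4^{-l}\sigma^l$, and define

$$G(w)=\max_{l\le s}\ 4^{-l}\Big(\|w-b^l\|_\infty-\tfrac124^{-l}\Big).$$

Since $\|b^{l'}-b^l\|_\infty\le4^{-l}/3$ for $l'>l$, we have $G(b^s)\le0$.

*A subgradient oracle for $G$.* Call the sign $\sigma_i^l$ *wrong at $w$* if $\sigma_i^l(w_i-b_i^{l-1})\le0$. Scan the signs level by level. Within level $l$, scan in decreasing order of $|w_i-b_i^{l-1}|$. Stop at the first wrong sign, say $(l,i)$.

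Then $|w_i-b_i^l|=|w_i-b_i^{l-1}|+4^{-l}$, and no unscanned coordinate of level $l$ is farther from $b^l$. Write $\varrho=\|w-b^l\|_\infty\ge4^{-l}$. The level-$l$ term of $G$ is at least $4^{-l}\varrho/2$. Each later term is at most $4^{-l-1}(\varrho+4^{-l}/3)\le4^{-l}\varrho/3$. So the scanned signs determine a subgradient of $G$ at $w$, and $G(w)\ge16^{-s}/2$. If no sign is wrong, all signs are scanned.

Each sign scanned for the first time is wrong with conditional probability at least $1/2$. A query therefore reveals at most two new signs in expectation. Treat the output as one more query. If it has no wrong sign, then all $ns$ signs have been revealed. By Markov's inequality this has probability at most $2(K+1)/(ns)\le1/4$. So with $K$ queries, the output has $G\ge16^{-s}/2$ with probability at least $3/4$.

*The saddle-point instance.* Let $\rho=1/(8n\sqrt T)$ and $X=[-\rho,\rho]^n$, and let $Y$ be the unit ball. Take $\ell(x)=x$, $g(x)=\frac12\|x\|^2$ and

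$$\phi^*(y)=\max_{x\in X}\{\langle x,y\rangle-\rho G(x/\rho)\}.$$

The subgradient of $G$ at $x/\rho$ described above lies in $Y$ and is a valid $\mathcal A(x)$. Hence $P(x)=\rho G(x/\rho)+g(x)$ on $X$, and $P^*\le n\rho^2/2\le1/T$.

The gradient $\nabla_xf=y+x$ reveals nothing. In $y$, the function $f$ has a supergradient in $[-2\rho,2\rho]^n$. The oracle estimates it by independent coordinates $\pm1/\sqrt n$ with the correct means. This distribution has Kullback–Leibler divergence at most $4n^2\rho^2$ from fair signs.

By the chain rule and Pinsker's inequality, replacing all $T$ answers by fair signs changes any probability by at most $\sqrt{2n^2\rho^2T}<1/4$. After this replacement, only the $K$ exact updates carry information. So with probability more than $1/2$ the error is at least $\rho16^{-s}/2-1/T$. Since $s\le9+8K/n$, the bound follows, and some fixed choice of signs attains it. $\blacksquare$

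We now let the dimension grow. In the next theorem only, the bounds in Assumption 1(2) are second-moment bounds: $\mathrm E\|\nabla_xf\|^2\le M^2$ and $\mathrm E\|\nabla_yf\|^2\le B^2$. Let $\mathcal E(T,K)$ be the minimax value of $\mathrm E[P(\hat x)-P^*]$ over normalized instances of all dimensions.

**Theorem 5.** For all $T\ge1$ and $K\ge0$,

$$\mathcal E(T,K)=\Theta\Big(\frac1T+\min\Big\{\frac1{\sqrt T},\ \frac1{K+1}\Big\}\Big).$$

**Remark.** A dimension-free $O(1/T)$ rate thus needs $K=\Omega(T)$, and $K=O(\sqrt T)$ updates gain only a constant factor. The instance for the second term has bilinear coupling, known $\ell$ and $g$, and dimension polynomial in $T$ and $K$.

The hard function is built as follows. Fix integers $N,W\ge1$ and a scale $\eta>0$. Split $\mathbb R^{NW}$ into $N$ blocks of size $W$, and hide one coordinate $h_i$ in block $i$. Write $x_{[i]}$ for the hidden entry of $x$ in block $i$. Let

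$$X=\{x\ge0:\|x\|\le1\},\qquad Y=\{(p,q)\ge0:\|p\|_1\le1,\ \|q\|\le1\},$$

with $x,p,q\in\mathbb R^{NW}$.

Let $b$ be the convex piecewise linear function that vanishes on $(-\infty,0]$ and interpolates $b(r)=r+r^2/N$ at the nonnegative integers. For integers $0\le t\le N$ and $0\le j<t$, define

$$\chi_t(p)=t-\sum_{i\le N}b(t-i+1)\,p_{[i]},$$

$$\psi_{j,t}(p,q)=t-\sum_{i\le j}b(t-i+1)\,p_{[i]}+\frac{N-j}{2N^2}-3N^{3/2}q_{[j+1]}.$$

Let $\phi^*$ be $\eta$ times the maximum of all these affine pieces, and put

$$f(x,(p,q))=-\langle p,x\rangle-\phi^*(p,q)+\tfrac12\|x\|^2.$$

The pieces $\chi_t$ make $P$ a hard chain. The pieces $\psi_{j,t}$ mask the later links from gradient queries unless $q$ has mass on $h_{j+1}$. They do not change $P$, because a maximizer can lift the masks it needs. Define

$$t(x)=\max\{t\in[0,N]:\ \eta\,b(t-i+1)\le x_{[i]}\text{ for all }i\le N\}.$$

**Lemma 7.** We have $P(x)\le-\eta t(x)+\frac12\|x\|^2$, with equality if $t(x)<N$. Moreover, the oracles can be chosen so that, for every $r\le N$:

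1. If $x_{[r]}<\eta$, then $t(x)<r$, and $\mathcal A(x)$ is determined by $x$ and $h_1,\dots,h_r$.
2. If $q_{[r]}<\zeta:=1/(6N^{7/2})$, then the subgradient of $\phi^*$ at $y=(p,q)$ is determined by $y$ and $h_1,\dots,h_r$.
3. All chosen subgradients of $\phi^*$ have squared norm at most $13N^3\eta^2$.

The proof is in Appendix D.

*Proof of Theorem 5.* Descent ascent gives $O(1/\sqrt T)$. The vector $\nabla_xf(x,\mathcal A(x);\xi)$ is an unbiased subgradient of $P$, so $\min\{K,T\}$ steps of stochastic subgradient descent give $O(1/\min\{K,T\})$ for $K\ge1$ (Hazan and Kale, 2014). The better of these two methods attains the stated bound. The lower bound $\Omega(1/T)$ is classical and holds already when $f$ does not depend on $y$ (Agarwal et al., 2012).

For the remaining term, take

$$N=8(K+1),\qquad\varepsilon=\min\Big\{\frac1{8N},\frac1{21\sqrt T}\Big\},\qquad\eta=\frac\varepsilon N,\qquad W\ge\frac{8N}{\min\{\eta,\zeta\}^2}.$$

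Draw the $h_i$ independently and uniformly. Put $\omega=13N\varepsilon^2\le1$. A stochastic call tosses a coin with heads probability $\omega$. It estimates the subgradient of $\phi^*$ by $1/\omega$ times its true value on heads, and by zero on tails. All other parts of the gradient are returned exactly. By Lemma 7(3), the estimate has second moment at most $1$, so the instance is normalized.

Call the exact updates, the calls with heads, and the output *informative*. The expected number of heads is at most $\omega T\le N/32$. With probability at least $7/8$, the number of informative calls is therefore at most $K+1+N/4<N/2$.

Consider a run that is aborted at the $r$-th informative call, for $r\le N/2$, if its query has $q_{[r]}\ge\zeta$ (for a stochastic call) or $x_{[r]}\ge\eta$ (otherwise). By Lemma 7, the $r$-th informative query of this run depends only on $h_1,\dots,h_{r-1}$, the coins and the algorithm's randomness. It is therefore independent of $h_r$. A vector of norm at most $1$ has at most $\min\{\eta,\zeta\}^{-2}$ entries of size at least $\min\{\eta,\zeta\}$. So the probability of an abort is at most $N/(W\min\{\eta,\zeta\}^2)\le1/8$.

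Thus, with probability at least $3/4$, the output has $t(\hat x)<N/2$, and so $P(\hat x)\ge-\varepsilon/2$. On the other hand, the point with all hidden entries equal to $2\varepsilon$ and all other entries zero lies in $X$ and has $t=N$. Hence $P^*\le-\varepsilon+2N\varepsilon^2\le-3\varepsilon/4$. The expected error is at least $3\varepsilon/16$. $\blacksquare$

## 5. Applications

**Robust learning from several distributions.** In problem (3), an exact update only has to name one worst distribution. With $O(n\log(1/\epsilon))$ such answers, Theorem 1 finds an $\epsilon$-solution from $\widetilde O(n^3M^2/(\mu\epsilon))$ stochastic subgradients. The same holds for the average of the $k$ worst risks, or for any convex uncertainty set over the $n$ distributions. The result is useful when $n$ counts groups. When $n$ is the size of a large training set, the factor $n^3$ is prohibitive.

**Expectation constraints.** Consider minimizing a strongly convex $g$ subject to convex constraints $\ell_i(x)\le0$, $i\le n$, with optimal value $g^*$. Suppose there is a Lagrange multiplier of $\ell_1$-norm at most $\Lambda$. Take $\phi^*=0$ and $Y=\{y\ge0:\|y\|_1\le\Lambda+1\}$. An exact update then names a most violated constraint or reports feasibility.

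With $\nu(x)=\max\{0,\ell_1(x),\dots,\ell_n(x)\}$, we have $P=g+(\Lambda+1)\nu\ge g^*+\nu$ and $P^*=g^*$. Theorem 1 therefore gives the rate $\widetilde O(n^3/T)$ for both the objective and the constraint violation, with $O(n\log T)$ feasibility checks.

## 6. Conclusion

Exact dual updates can replace strong concavity, and the dual dimension sets their price. For strongly convex problems of the form (1) and large $T$, the number needed for a fast rate is $\Theta(n\log T)$. Polylogarithmically many suffice for every convex-concave function of fixed dual dimension. In unrestricted dimension, combining the two oracles is no better than the better of the two standard methods.

Three questions remain open. We do not know whether the factor $n^3$ in the number of stochastic calls is necessary. We do not know whether the factor $\epsilon^{-o(1)}$ in Theorem 3 can be made polylogarithmic. We also do not know whether Theorem 5 holds for almost surely bounded noise.

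## Appendix A. Proof of Lemma 2

If some $\langle u_i,\cdot\rangle$ is constant on $S$, then $\mathrm{res}_k\le0$. Otherwise, measuring volume in the affine hull of $S$,

$$\mathrm{vol}(W_{k+1})\le(2/3)^k\mathrm{vol}(S)<(\tau/V)^{\dim S}\mathrm{vol}(S).$$

So for each $a\in S$, the set $a+(\tau/V)(S-a)\subseteq S$ is not contained in $W_{k+1}$. Some point $a+(\tau/V)(a'-a)$ of this set violates some cut $i$. This gives $\langle u_i,a_i-a\rangle<(\tau/V)\langle u_i,a'-a\rangle\le\tau$. $\blacksquare$

## Appendix B. Proof of Lemma 5

Fix a $(D/\Gamma)$-net of $Y$ with at most $(3\Gamma)^n$ points. Put $\beta=1/(4m)$ and $s=\lceil\beta^{-1}\ln((3\Gamma)^n/\delta')\rceil$. Give each point of $U$ weight $1$. In each round $t=1,\dots,r$, do the following.

1. Draw $s$ points independently from $U$, with probabilities proportional to the weights. Call this sample $U_t$.
2. Perform a hull solve on $U_t$ to obtain $(\hat x_t,\hat y_t)$.
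3. Evaluate every $x\in U$ at $\hat y_t$. *Mark* $x$ if its estimate is more than $4\tau$ below the smallest estimate on $U_t$.
4. Double the weights of the marked points.

If the evaluations are accurate, then by (10) each unmarked point satisfies

$$f(x,\hat y_t)\ge\min_{x'\in U_t}f(x',\hat y_t)-6\tau\ge P(\hat x_t)-7\tau.\tag{11}$$

A marked point has $f(x,\hat y_t)<\min_{U_t}f(\cdot,\hat y_t)-2\tau$. Since $BD/\Gamma\le\tau$, it has $f(x,y')<\min_{U_t}f(\cdot,y')$ at the net point $y'$ nearest to $\hat y_t$.

Fix a net point $y'$, and let $q$ be the least value for which $\{x\in U:f(x,y')\le q\}$ has relative weight more than $\beta$. The sample misses this set with probability at most $(1-\beta)^s$. If the sample hits it, the points below the sample minimum have relative weight at most $\beta$. By a union bound over the net, the marked points have relative weight at most $\beta$, except with probability $\delta'$.

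The final total weight is then at most $|U|(1+\beta)^r$. So each point is marked at most $\log_2|U|+2\beta r<r/m$ times.

Let $\hat y$ be a centerpoint of $\hat y_1,\dots,\hat y_r$ (Rado, 1946). This means that every closed halfspace containing $\hat y$ contains at least $r/m$ of these points. By separation, for each $x\in U$ the point $\hat y$ lies in the convex hull of those $\hat y_t$ at which $x$ was unmarked. The claim now follows from (11) and the concavity of $f(x,\cdot)$. $\blacksquare$

## Appendix C. Proof of Lemma 6

Let $\mathbb B$ be the unit ball of $\mathbb R^n$ and $\omega_n$ its volume. By John's theorem (1948), after an affine map we have $\mathbb B\subseteq H\subseteq n\mathbb B$. Put $\rho=2n^{n+1}\lambda$ and $r=n^{-n}\rho^{1-n}$. Let $\mathcal N(H)$ be an $r$-net of $\rho\mathbb B$ of size at most $(3\rho/r)^n=(3n^n\rho^n)^n$.

Suppose $H'\subseteq\rho\mathbb B$. Its John ellipsoid has volume at least $n^{-n}\omega_n$ and semi-axes at most $\rho$. So $H'$ contains a ball of radius $r$, and hence a net point. This is excluded, so $H'$ has a point $w$ with $\|w\|>\rho$.

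Consider the cone with apex $w$ over the unit disc orthogonal to $w$. It lies in $\mathrm{conv}(H\cup H')$. Since $\omega_n\le2\omega_{n-1}$, its volume is at least

$$\rho\,\omega_{n-1}/n\ge\lambda n^n\omega_n\ge\lambda\,\mathrm{vol}(H).\qquad\blacksquare$$

## Appendix D. Proof of Lemma 7

Extend $\chi_t$ to real $t\in[0,N]$ by the same formula. It is concave in $t$ and affine between consecutive integers, so $\phi^*\ge\eta\chi_t$ for all such $t$. Taking $t=t(x)$ and using $p,x\ge0$,

$$-\langle p,x\rangle-\phi^*(p,q)\le-\eta t+\sum_i\big(\eta b(t-i+1)-x_{[i]}\big)p_{[i]}\le-\eta t.\tag{12}$$

This is the upper bound on $P$.

*A maximizer.* Suppose $t=t(x)<N$, and let $k=\lfloor t\rfloor$. The constraints with $i\ge k+2$ hold automatically on $[0,k+1]$. By maximality of $t$, some $i\le k+1$ has $\eta b(t-i+1)=x_{[i]}$. Take the least such $i$, and let

$$\sigma=b(k-i+2)-b(k-i+1)=1+\frac{2(k-i+1)+1}N\in(1,3).$$

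Set $p_{[i]}=1/\sigma$ and $q_{[1]}=\dots=q_{[k+1]}=1/\sqrt N$, with all other entries zero. Then $(p,q)\in Y$.

The concave function $t'\mapsto\chi_{t'}(p)$ is constant on $[k,k+1]$, so its maximum is $\chi_t(p)$. Its slope on $[k+1,k+2]$ is $-2/(N\sigma)$. Hence $\chi_{t'}(p)\le\chi_t(p)-2/(3N)$ for $t'\ge k+2$.

The masks are inactive at $(p,q)$:

- For $j\le k$, using $b\le2N$ on $[0,N]$, we get $\psi_{j,t'}\le\chi_{t'}+2N+\frac1{2N}-3N<\chi_{t'}$.
- For $j\ge k+1$, we have $j\ge i$ and $t'\ge k+2$, so $\psi_{j,t'}\le\chi_{t'}+\frac1{2N}<\chi_t$.

Therefore $\phi^*(p,q)=\eta\chi_t(p)$, and (12) holds with equality. We define $\mathcal A(x)$ to be this point, and choose any maximizer when $t(x)=N$.

*Claim 1.* If $x_{[r]}<\eta$, then $t(x)<r$ because $b(1)>1$. The constraints with $i>r$ hold automatically on $[0,r]$. So $t(x)$ and the maximizer above are determined by $x$ and $h_1,\dots,h_r$.

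*Claim 2.* Let the oracle return the gradient of the first active piece in a fixed order. If $q_{[r]}<\zeta$, then for every integer $t\ge r$,

$$\psi_{r-1,t}>t-\sum_{i<r}b(t-i+1)p_{[i]}+\frac{N-r}{2N^2}.$$

Since $p,q\ge0$, the right side is at least $\chi_t$ and at least $\psi_{j,t}$ for every $j\ge r$. So the only pieces that can be active are $\chi_t$ with $t<r$ and $\psi_{j,t}$ with $j<r$. These involve only $h_1,\dots,h_r$.

*Claim 3.* Each piece has a gradient of squared norm at most $N(2N)^2+9N^3=13N^3$. $\blacksquare$
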